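# The Capacity of Cone-Enlarging Learning Is $n^2$: Optimal Solid Angles for Random Patterns in Single Layer Autoassociative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— *Niijima proposed to train an associative memory by enlarging a cone attached to each stored pattern. We determine how far this principle can be carried when cones are measured by their solid angles. The network is a single autoassociative layer of $n$ units, with self-connections allowed, and it stores $m$ independent uniformly random binary patterns. The identity matrix gives every cone the solid angle $2^{-n}$. If $m/\binom n2\to\alpha\in(0,\infty)$, we prove that the best possible value of the smallest solid angle is $2^{-n}\exp(\kappa(\alpha)^2/2+o(1))$ with high probability. Here $\kappa(\alpha)$ is Gardner's optimal perceptron margin for $\alpha<2$, and zero otherwise. Hence, for fixed $\epsilon>0$ and with high probability, all cones can be enlarged when $m\le(1-\epsilon)n^2$. When $m\ge(1+\epsilon)n^2$, with high probability every storing network whose weight vectors are not pairwise orthogonal has a cone strictly smaller than those of the identity.*

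**Keywords**—Cone-like domains, Solid angle, Autoassociative memory networks, Storage capacity, Gaussian orthant probabilities.

## 1. INTRODUCTION

A learning rule for an associative memory can be judged by how many patterns it handles and by how large it makes their domains of attraction.

For a single unit, sharp answers are known. A perceptron with $n$ inputs separates about $2n$ random patterns (Cover, 1965). Its optimal margin below this load was found by Gardner (1988), and proved by Shcherbina and Tirozzi (2003) and by Stojnic (2013). Krauth and Mézard (1987) and Kepler and Abbott (1988) used such margins to control domains of attraction. In this approach every unit is trained separately.

Niijima (1996) introduced a criterion that couples the units. He attached to each stored pattern a cone of real inputs that are recognized as that pattern, and derived a learning algorithm from the requirement that these cones be large. The algorithm penalizes cosines between different weight vectors. His paper does not determine how large the cones can be, or for how many patterns they can be enlarged at all.

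In this paper we measure a cone by its solid angle and find this capacity for random patterns. It is $(1+o(1))n^2$. For all loads of order $n^2$ we also find the optimal smallest solid angle up to a factor $1+o(1)$. The upper bounds hold for all real weight matrices that store the patterns, and so for every learning algorithm. The theorems are stated in Section 2.

We know of no earlier result on this optimum at such loads. Karasev et al. (2015) studied a different max-min problem for solid angles, that of the vertices of a simplex. Capacities of order $n^2$ also occur in familiarity discrimination (Bogacz et al., 2001), where a single energy value is tested.

The main difficulty is that a solid angle is an orthant probability of an arbitrary, possibly singular, Gaussian vector. In Section 3 we show that a competitive network may be replaced by a regular one. In Section 4 we bound the logarithm of its solid angle by a quadratic form in the pattern plus a function from a small family.

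This leads to a perceptron with the $\binom n2$ inputs $s_is_j$, treated in Section 5. There we use the comparison method of Montanari and Saeed (2022). Keeping a small non-Gaussian part of a quadratic model fixed during such a comparison is an idea of Wen et al. (2025). See also Misiakiewicz and Wen (2026) for the sharp threshold in ellipsoid fitting.

The upper bounds are completed in Section 6. Matching networks are constructed in Section 7, and Section 8 contains concluding remarks.

## 2. SOLID ANGLES OF CONE-LIKE DOMAINS

We consider the network
$$y_i=f(W_i\cdot x-\theta_i),\qquad i=1,\dots,n,\qquad f(t)=\frac1{1+e^{-t}},$$
where $W_i$ is the $i$-th row of a real $n\times n$ matrix $W$. Let $x^1,\dots,x^m$ be independent and uniform in $\{0,1\}^n$, and put $s^\nu_i=2x^\nu_i-1$. We say that $W$ *stores* the patterns if, for some thresholds,
$$s_i^\nu(W_i\cdot x^\nu-\theta_i)>0\qquad\text{for all } i,\nu. \tag{1}$$
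After multiplying $W$ and $\theta$ by a large constant, (1) gives Niijima's associative condition with any prescribed tolerance. If $\operatorname{sgn}(Ws^\nu)=s^\nu$ for all $\nu$, then (1) holds with $\theta_i=\frac12\sum_kW_{ik}$.

The cone of the pattern $x^\nu$ is
$$\operatorname{Cone}(x^\nu)=\{x\mid s_i^\nu\,W_i\cdot(x-x^\nu)\ge0,\ i=1,\dots,n\}.$$
Let $\omega_\nu(W)$ be its solid angle, that is, the fraction of a ball centered at $x^\nu$ that it occupies. Niijima's cone-like domain $D_\rho(x^\nu)$ is obtained by translating the bounding hyperplanes outward. Thus $\omega_\nu(W)$ is also the limiting fraction of a large ball occupied by $D_\rho(x^\nu)$. We study
$$\Omega=\sup\Big\{\min_\nu\omega_\nu(W)\ \Big|\ W\text{ stores the patterns}\Big\}.$$
The identity matrix stores every pattern and shows that $\Omega\ge2^{-n}$.

Put $N=\binom n2$. For $0<\alpha<2$, let $\kappa(\alpha)$ be the positive solution of
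$$\alpha\,\mathbb E(\kappa+g)_+^2=1,\qquad g\sim N(0,1).$$
For $\alpha\ge2$, put $\kappa(\alpha)=0$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

**THEOREM 1.** If $m/N\to\alpha\in(0,\infty)$, then $2^n\Omega\to\exp(\kappa(\alpha)^2/2)$ in probability.

**THEOREM 2.** Suppose that $\liminf m/n^2>1$. Then w.h.p. every storing matrix $W$ whose rows are not pairwise orthogonal satisfies $\min_\nu\omega_\nu(W)<2^{-n}$, and $\Omega=2^{-n}$ exactly.

Deleting patterns cannot decrease $\Omega$, so the two theorems give the capacity.

**COROLLARY.** Fix $\epsilon>0$. The probability that some storing network has all its solid angles larger than $2^{-n}$ tends to one if $m\le(1-\epsilon)n^2$, and to zero if $m\ge(1+\epsilon)n^2$.

From now on $m/N\to\alpha\in(0,\infty)$ and $n$ is large. The letters $c,C$ denote positive constants independent of $n$. Terms $o(1)$ are uniform over the matrices and sign vectors concerned.

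We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Let $\mathcal H$ be the $N$-dimensional space of symmetric matrices with zero diagonal. For $B,B'\in\mathcal H$, put
$$\langle B,B'\rangle=\sum_{i<j}B_{ij}B'_{ij},\qquad |B|^2=\langle B,B\rangle,\qquad Q_B(s)=\sum_{i<j}B_{ij}s_is_j.$$
Let $u$ be the uniform measure on $\{\pm1\}^n$. We often use the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in the form
$$u\big(|s^TMs-\operatorname{tr}M|>t\|M\|_F\big)\le2e^{-ct},\qquad t\ge1. \tag{2}$$

For a covariance matrix $\Sigma$ with positive diagonal, define
$$p_\Sigma(s)=\mathbb P(\operatorname{sgn}Z=s),\quad Z\sim N(0,\Sigma),\qquad F_\Sigma(s)=\ln\big(2^np_\Sigma(s)\big).$$
If $W$ has no zero row, then $\ln(2^n\omega_\nu(W))=F_{WW^T}(s^\nu)$. We have $\mathbb E_ue^{F_\Sigma}=1$. The function $F_\Sigma$ is unchanged by positive rescaling of the coordinates, and it is additive over diagonal blocks. For positive definite matrices,
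$$(1-n^{-2})\Sigma'\preceq\Sigma\preceq(1+n^{-2})\Sigma'\quad\Longrightarrow\quad|F_\Sigma-F_{\Sigma'}|\le C/n. \tag{3}$$
Indeed, if $\Sigma_1\preceq\Sigma_2$, the first Gaussian density is at most $(\det\Sigma_2/\det\Sigma_1)^{1/2}$ times the second.

Put $\mu=\sqrt{2/\pi}$. Let $\mathbb E_s$ denote expectation for a standard Gaussian vector $X$ conditioned on $\operatorname{sgn}X=s$. Then
$$\mathbb E_sX^TMX=\operatorname{tr}M+\mu^2(s^TMs-\operatorname{tr}M).$$

**LEMMA 1.** If $M$ is symmetric and $I+M\succ0$, then
$$\ln\mathbb E_se^{-X^TMX/2}\le-\tfrac12\mathbb E_sX^TM(I+M)^{-1}X. \tag{4}$$
If $B\in\mathcal H$ and $\|B\|\le1/2$, then
$$F_{I+B}\le\mu^2Q_B+|B|^2,\qquad F_{(I-B)^{-1}}\ge\mu^2Q_B-|B|^2. \tag{5}$$

*Proof.* The standard Gaussian measure conditioned on a convex set satisfies $\ln\mathbb Ee^{\tilde h}\le\mathbb Eh$, where $\tilde h(x)=\inf_y\{h(y)+\|x-y\|^2/2\}$ (Bobkov & Ledoux, 2000). Taking $h(y)=-\frac12y^TM(I+M)^{-1}y$ gives (4).

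For $\Sigma=(I+M)^{-1}$ we have
$$F_\Sigma(s)=-\tfrac12\ln\det\Sigma+\ln\mathbb E_se^{-X^TMX/2},\qquad M(I+M)^{-1}=I-\Sigma.$$
Also $\ln\det(I\pm B)\ge-2|B|^2$. The first bound in (5) now follows from (4), and the second from Jensen's inequality. ■

The next lemma shows that large correlations can be detected from signs alone.

**LEMMA 2.** Let $\Gamma$ be a correlation matrix and let $q\ge2$.

(a) If $s=\operatorname{sgn}Z$ with $Z\sim N(b,\Gamma)$, then $\|a\cdot(s-\mathbb Es)\|_{L^q}\le Cq\|\Gamma\|^{1/2}\|a\|$ for all vectors $a,b$.

(b) Suppose that $\Gamma\succ0$ and $\Delta=\|\Gamma-I\|_F>0$. Then $u(F_\Gamma\ge-1)\le(Cq^2\|\Gamma\|/\Delta)^q$. Moreover, if the total variation distance $d$ between $p_\Gamma$ and $u$ is at most $c$, then $\Delta\le C\sqrt d$.

*Proof.* Realize $Z$ as the value at time 1 of a Brownian motion $Z(t)$ with covariance $\Gamma$, started at $b$. The martingale $\sigma_i(t)=\mathbb E[s_i\mid Z(t)]$ satisfies $d\sigma_i=\varphi_i\,dZ_i$, where $\varphi_i(t)$ is twice the conditional density of $Z_i(1)$ at zero. Since $|\sigma_i|\le1$, the energy inequality gives $\|[\sigma_i]\|_{L^q}\le Cq$ for its quadratic variation $[\sigma_i]=\int_0^1\varphi_i^2\,dt$. The quadratic variation of $a\cdot\sigma$ is at most $\|\Gamma\|\sum_ia_i^2[\sigma_i]$. The Burkholder–Davis–Gundy inequality, whose constant is $C\sqrt q$ for continuous martingales, proves (a).

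For (b), take $b=0$, $B=\Gamma-I$ and $S=s^TBs$. Put
$$H_i=\sum_{j\ne i}B_{ij}\operatorname{sgn}(Z_j-\Gamma_{ij}Z_i).$$
The processes $Z_j(t)-\Gamma_{ij}Z_i(t)$ are independent of the process $Z_i(t)$. Differentiating the sign of $Z_i$ conditions on $Z_i(1)=0$. Hence the derivative of $\mathbb E[S\mid Z(t)]$ with respect to $Z_i(t)$ is $2\varphi_i\,\mathbb E[H_i\mid Z(t)]$, and its quadratic variation is at most
$$4\|\Gamma\|\sum_i[\sigma_i]\,\sup_t\mathbb E[H_i\mid Z(t)]^2.$$
Since $\sum_j\Gamma_{ij}^2\le\|\Gamma\|$, at most $4\|\Gamma\|$ indices $j$ have $|\Gamma_{ij}|>1/2$. The remaining variables $Z_j-\Gamma_{ij}Z_i$ have a correlation matrix of norm at most $\frac43\|\Gamma\|$. By (a) and Schwarz' inequality, $\|H_i\|_{L^{2q}}\le Cq\|\Gamma\|^{1/2}\|B_i\|$. The inequalities of Hölder, Doob and Burkholder–Davis–Gundy then give
$$\|S-\mathbb ES\|_{L^q}\le Cq^2\|\Gamma\|\Delta.$$

By (2), the same bound holds under $u$, where $S$ has mean zero. Under $p_\Gamma$, its mean is $\frac2\pi\sum_{i\ne j}\Gamma_{ij}\arcsin\Gamma_{ij}\ge\frac2\pi\Delta^2$. The first assertion follows from Markov's inequality and
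$$u(F_\Gamma\ge-1)\le u(S\ge\Delta^2/\pi)+e\,p_\Gamma(S<\Delta^2/\pi).$$

For the second, couple the two laws so that the difference $D$ of the two values of $S$ vanishes with probability at least $1-d$. Then
$$|\mathbb ED|\le\sqrt d\,\|D\|_{L^2}\le\sqrt d\,\big(|\mathbb ED|+C\|\Gamma\|\Delta\big).$$
For small $d$, this gives $\Delta\le C\sqrt d\,(1+\Delta)$ and hence the assertion. ■

## 3. REGULARIZATION OF STORING NETWORKS

A network that stores so many random patterns must have strong self-connections.

**LEMMA 3.** W.h.p. every storing matrix satisfies $W_{ii}\ge\|W_i\|/3>0$ for all $i$.

*Proof.* Condition (1) reads $s_i^\nu(W_i\cdot s^\nu-\theta')>0$ for some number $\theta'$. Let $w$ be $W_i$ with its $i$-th entry replaced by zero, and suppose that $W_{ii}\le\|w\|/2$. A sign vector $s$ violates the condition whenever $s_i\theta'\ge0$ and $s_i\,w\cdot s\le-\|w\|/2$. By the Paley–Zygmund inequality, this event has probability at least $3/64$.

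The possible violation sets form a class of VC dimension $O(n)$. Since $m/n\to\infty$, the uniform law of large numbers of Vapnik and Chervonenkis (1971) shows that, with probability $1-e^{-cm}$, every such set of measure at least $3/64$ contains a pattern. So w.h.p. $W_{ii}>\|w\|/2$ for all $i$. ■

Let $\mathcal W$ be the set of matrices with unit rows and diagonal entries at least $1/3$. Normalizing rows does not change the cones, so we may assume $W\in\mathcal W$. Such a matrix has the following property:
$$\text{a subspace $E$ of dimension $d$ is within distance $1/6$ of at most $36d$ rows.} \tag{6}$$
Indeed, let $P_E$ be the orthogonal projection onto $E$. Then $\operatorname{dist}(W_i,E)\ge1/3-\|P_Ee_i\|$, while $\sum_i\|P_Ee_i\|^2=d$.

We first remove singularities by adding noise. Put $\eta_j=n^{-9j}$.

**LEMMA 4.** Let $W\in\mathcal W$ and $F_{WW^T}(s)\ge0$. For all but at most $1+\log_2n$ integers $j\ge1$,
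$$F_{WW^T+\eta_j^2I}(s)\ge F_{WW^T}(s)-o(1).$$

*Proof.* Let $g$ be a standard Gaussian vector and $\mathcal K=\{z\mid s_iW_i\cdot z\ge0\text{ for all }i\}$. Put
$$a_i=\mathbb E[s_iW_i\cdot g\mid g\in\mathcal K],\qquad S_j=\{i\mid a_i\le n^4\eta_j\}.$$
The sets $S_j$ decrease, so $|S_j|>2|S_{j+1}|$ for at most $1+\log_2n$ indices. Fix any other index $j$ and write $\eta=\eta_j$. Let $\mathcal K'$ consist of the points $z\in\mathcal K$ with
$$\|z\|\le n,\qquad s_iW_i\cdot z\ge n^2\eta\ \ (i\notin S_j),\qquad s_iW_i\cdot z\le n^{-3}\eta\ \ (i\in S_{j+1}).$$
A nonnegative log-concave variable with mean $a$ is below $ta$ with probability at most $t$. This holds because its tail function is log-concave and is at least $1/e$ at $a$. Combining this fact with Markov's inequality and $\mathbb P(g\in\mathcal K)\ge2^{-n}$, we obtain $\mathbb P(g\in\mathcal K'\mid g\in\mathcal K)\ge1-C/n$.

Let $g'$ be an independent standard Gaussian vector, and consider $Wg+\eta g'$. If $S_j$ is empty, this vector has sign $s$ whenever $g\in\mathcal K'$ and $\|g'\|_\infty\le n$, which proves the assertion.

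Otherwise $S_{j+1}$ is nonempty. By (6), the submatrix with rows in $S_{j+1}$ has $d\ge|S_{j+1}|/36$ singular values above $1/6$. Let $E$ be the span of the corresponding right singular vectors. Then $\|P_Ez\|\le n^{-2}\eta$ on $\mathcal K'$.

The ball of radius $\eta$ in $E$ contains $n^d$ points at mutual distance at least $\eta/n$. The translates of $\mathcal K'$ by these points are disjoint, and each has Gaussian measure at least $\frac12\mathbb P(g\in\mathcal K)$. Suppose that $g$ lies in one of them, that $s_ig_i'>1$ on $S_j$, and that $|g_i'|\le n$ elsewhere. Then $Wg+\eta g'$ has sign $s$. Since $|S_j|\le72d$,
$$p_{WW^T+\eta^2I}(s)\ge\tfrac14n^d\,7^{-72d}\,p_{WW^T}(s)\ge p_{WW^T}(s).\qquad■$$

Fix an $\exp(-\ln^4n)$-net $\mathcal W_0\subset\mathcal W$ in the Frobenius norm, with $\ln|\mathcal W_0|\le Cn^2\ln^4n$. Put
$$\mathcal N=\{WW^T+\eta_j^2I\mid W\in\mathcal W_0,\ 1\le j\le\ln^2n\},\qquad L=\ln^6n.$$
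We call a set of sign vectors *rare* if its $u$-measure is at most $n^Ce^{-L}$. If a rare set is assigned to each member of $\mathcal N$, independently of the patterns, then w.h.p.
$$\text{each of these sets contains $s^\nu$ for at most $m/\ln n$ indices $\nu$.} \tag{7}$$
Indeed, the probability of failure is at most $|\mathcal N|\,2^m(n^Ce^{-L})^{m/\ln n}=o(1)$.

Next we remove large eigenvalues.

**LEMMA 5.** Let $\Sigma\in\mathcal N$. Either $\{F_\Sigma\ge-1/2\}$ is rare, or there is a correlation matrix $\Gamma$ with
$$\|\Gamma-I\|_F\le L^{27},\qquad\Gamma\succeq e^{-L}I, \tag{8}$$
such that $e^{F_\Gamma}\ge(1-o(1))e^{F_\Sigma}-o(1)$ outside a rare set. If in addition $\|\Gamma-I\|_F=o(1)$, then the off-diagonal part of $\Sigma$ has Frobenius norm $o(1)$.

*Proof.* Write $\Sigma=WW^T+\eta^2I$ and put $r=\lceil L^{18}\rceil$. Let $P$ project onto the first $r$ left singular vectors of $W$, and let $\lambda$ be the $(r+1)$-st largest eigenvalue of $\Sigma$. For $Z\sim N(0,\Sigma)$, the vectors $b=PZ$ and $Y=Z-b$ are independent, and their coordinates have variances at most 2. Apply (6) to the span of the first $r$ right singular vectors. It gives $\operatorname{Var}Y_i\ge1/36$ outside a set $R$ of at most $36r$ indices.

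Except with probability $e^{-L}$, we have $\|b\|_\infty\le L$. Given such a $b$,
$$\mathbb E[b\cdot\operatorname{sgn}Z\mid b]=\sum_i|b_i|\,\mathbb P(|Y_i|<|b_i|\mid b)\ge c\|b\|^2/L.$$
Use Lemma 2(a) with $q=L$ outside $R$, and Schwarz' inequality on $R$. Outside an event $\mathcal A$ of probability at most $2e^{-L}$, we obtain
$$\|b\|\,\|P\operatorname{sgn}Z\|\ge b\cdot\operatorname{sgn}Z\ge c\|b\|^2/L-CL\sqrt{\lambda+r}\,\|b\|.$$

By (2), the vectors $s$ with $\|Ps\|>L\sqrt r$ form a rare set. By Markov's inequality, so do those with $\mathbb P(\mathcal A,\ \operatorname{sgn}Z=s)>2^{-n}/n$. For any other $s$, we have $\|PZ\|^2\le CL^4(\lambda+r)$ on $\{\operatorname{sgn}Z=s\}\setminus\mathcal A$.

Put $\Lambda=L^5(\lambda+r)$ and $\Sigma'=(\Sigma^{-1}+P/\Lambda)^{-1}$, and let $\Gamma$ be the correlation matrix of $\Sigma'$. The density of $N(0,\Sigma')$ at $z$ is at least $e^{-\|Pz\|^2/(2\Lambda)}$ times that of $N(0,\Sigma)$. So, outside a rare set,
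$$e^{F_\Gamma}\ge e^{-C/L}\big(e^{F_\Sigma}-1/n\big).$$

We have $\operatorname{Cov}Y\preceq\Sigma'\preceq\Sigma$ and $\|\Sigma'\|\le\Lambda$. Splitting the indices into $R$ and its complement gives $\|\Gamma\|\le36r+36\Lambda\le72\Lambda$. If $\|\Gamma-I\|_F\ge L^3\Lambda$, then Lemma 2(b) with $q=L$ shows that $\{F_\Gamma\ge-1\}$ is rare. This gives the first alternative.

Suppose instead that $\|\Gamma-I\|_F<L^3\Lambda$. Since $\Sigma'_{ii}\le2$, each eigenvalue of $\Gamma$ is at least half the corresponding eigenvalue of $\Sigma'$. So all of them are at least $\eta^2/4$, and $r$ of them are at least $\lambda/4$. It follows that
$$\sqrt r\,(\lambda/4-1)\le L^8(\lambda+r).$$
As $\sqrt r\ge L^9$, this forces $\lambda\le r$, and (8) follows.

Finally, if $\|\Gamma-I\|_F=o(1)$, then $\|\Sigma'\|\le4$ and hence $\|\Sigma\|\le5$. Thus $\Sigma-\Sigma'=\Sigma P\Sigma'/\Lambda$ has Frobenius norm at most $20\sqrt r/\Lambda=o(1)$, which gives the last assertion. ■

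## 4. EXPANSION OF THE SOLID ANGLE

We now compute the effect of a perturbation with small operator norm. The unperturbed covariance may be far from the identity and nearly singular. Put $K=L^{30}$.

Let $A=I+M+JJ^T$, where $M$ is symmetric, $J$ is an $n\times k$ matrix, and
$$\|M\|_F\le K,\qquad I+M\succeq K^{-1}I,\qquad k\le K^2,\qquad\|J\|\le e^K. \tag{9}$$
For a set $R$ of indices, let $J_1$ be $J$ with its rows in $R$ replaced by zero. Put $V=J_1(I+J_1^TJ_1)^{-1/2}$, so that $\|V\|\le1$. We call $R$ *adequate* if every row of $V$ satisfies $\|V_i\|^2\le n^{-1/4}$.

**LEMMA 6.** Assume (9), and let $R$ be adequate. Let $B\in\mathcal H$ vanish on the rows and columns in $R$, with $\|B\|_F\le K$ and $\|B\|\le n^{-1/6}$. Then, outside a rare set,
$$e^{F_{A^{-1}}}=\exp\Big(F_{(A+B)^{-1}}+\mu^2Q_B-\frac{\mu^4}2|B|^2+\frac{\mu^4}2\operatorname{tr}B(M+B)+o(1)\Big)+o(1).$$

*Proof.* For $0\le t\le1$, put $M_t=M+(1-t)B$ and $A_t=A+(1-t)B$. Note that $I+M_t\succeq I/(2K)$. Define
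$$\tilde\psi_t=(\det A_t)^{1/2}e^{-X^TM_tX/2},\qquad\psi_t=\tilde\psi_t\,e^{-\|J^TX\|^2/2},\qquad\mathcal Z(t)=\mathbb E_s\psi_t.$$
Then $\mathcal Z(t)=\exp F_{A_t^{-1}}(s)$. With $Y=X-\mu s$ and $w=B(X+\mu s)$, we have
$$\mathcal Z'(t)=\big(\mu^2Q_B(s)-\tfrac12\operatorname{tr}A_t^{-1}B\big)\mathcal Z(t)+\tfrac12\mathbb E_s[\psi_t\,Y\cdot w]. \tag{10}$$
The matrix $A_t^{-1}-(I-M_t)$ is the sum of $M_t(I+M_t)^{-1}M_t$ and a matrix of rank at most $k$ and norm at most $2K$. Its nuclear norm is therefore at most $CK^3$, and
$$\operatorname{tr}A_t^{-1}B=-\operatorname{tr}M_tB+o(1). \tag{11}$$
It remains to evaluate the last term of (10).

*A moment bound.* By (2), outside a rare set the numbers $|s^TMs-\operatorname{tr}M|$, $|s^TBs|$, $\|Ms\|$ and $\|Bs\|$ are at most $K^2$. Put $\epsilon=1/(8K)$ and $\tilde M=(1+\epsilon)M_t$. Then $I+\tilde M\succeq I/(4K)$, and (4) gives
$$\ln\mathbb E_se^{-X^T\tilde MX/2}\le-\tfrac12\mathbb E_sX^T\tilde MX+2K\,\mathbb E_s\|\tilde MX\|^2\le-\tfrac12\operatorname{tr}\tilde M+K^C.$$
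Since $\ln\det A_t\le\operatorname{tr}M_t+K^C$, we obtain
$$\mathbb E_s\tilde\psi_t^{\,1+\epsilon}\le e^{K^C}. \tag{12}$$

*Integration by parts.* Let
$$\tau(y)=e^{y^2/2}\int_y^\infty(x-\mu)e^{-x^2/2}\,dx,\qquad y\ge0,$$
be the Stein kernel of the half-normal law. It satisfies $\tau(0)=0$, $0\le\tau\le1$, $0\le\tau'\le1$ and $\mathbb E\tau(|X_i|)=1-\mu^2$. Let $T$ be the diagonal matrix with entries $T_i=\tau(|X_i|)$. Then $\mathbb E_s[Y_ih]=\mathbb E_s[T_i\partial_ih]$.

Applying this identity directly to $\psi_tw_i$ would produce the large matrix $JJ^T$. We therefore correct $w$ first. Put
$$G=(I+J_1^TJ_1)^{-1}+V^TTV,\qquad z=G^{-1}V^TTw,\qquad v=w-Vz.$$
The vector $v$ vanishes on $R$, and $V^TTv=(I+J_1^TJ_1)^{-1}z$. Hence $J^TTv=(I+J_1^TJ_1)^{-1/2}z$ has norm at most $\|z\|$. Applying the identity to $h=\psi_tv_i$ and summing over $i$ gives $\mathbb E_s[\psi_t\,Y\cdot w]=\mathbb E_s[\psi_t\,\Xi]$, where
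$$\Xi=-w^TTM_tX+z\cdot V^TY+z\cdot V^TTM_tX-(J^TTv)\cdot J^TX+\sum_iT_i\partial_iv_i.$$
Regarding $V_i$ as a column vector, we have $\partial_iw_i=0$ and $G\,\partial_iz=(\partial_iT_i)v_iV_i+V^TTBe_i$. Therefore
$$\Big|\sum_iT_i\partial_iv_i\Big|\le k\,\|G^{-1}\|\,\big(\|v\|_\infty+\|B\|\big). \tag{13}$$

*A good event.* Put $\zeta=n^{1/100}$. Let $\mathcal G$ be the event that the following bounds hold for both $M'=M$ and $M'=B$:
$$\|X\|_\infty\le\zeta,\qquad G\succeq I/4,\qquad\|V^TY\|\le\zeta^3,\qquad\|M'X\|\le\zeta^3,$$
$$\|w\|_\infty\le\zeta^3n^{-1/6},\qquad\|V^TTw\|\le\zeta^3n^{-1/6},$$
$$\big|w^TTM'X-(1-\mu^4)\operatorname{tr}M'B\big|\le\zeta^4n^{-1/6}.$$
We claim that $\mathcal G$ fails with probability at most $e^{-c\zeta}$ when $X$ is an unconditioned standard Gaussian vector and $s=\operatorname{sgn}X$.

The first bound is a Gaussian tail estimate. For the second, $\mathbb EG=I-\mu^2V^TV\succeq(1-\mu^2)I$. By adequacy and Hoeffding's inequality, every entry of $G-\mathbb EG$ is at most $\zeta n^{-1/8}$ in absolute value, except with probability $Ck^2e^{-c\zeta^2}$.

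Now condition on the moduli $|X_i|\le\zeta$. The vector $s$ is still uniform, and $X$, $Y$ and $X+\mu s$ are its images under diagonal matrices of norm at most $2\zeta$. The next four bounds follow from (2) and Hoeffding's inequality.

Finally, $w^TTM'X$ is a quadratic form in $s$ whose matrix has Frobenius norm at most $2\zeta^2K\|B\|$. Its trace is
$$\sum_{i\ne j}B_{ij}M'_{ij}\,\tau(|X_i|)\,|X_j|\,(|X_j|+\mu),$$
which has mean $(1-\mu^2)(1+\mu^2)\operatorname{tr}M'B$. Truncating the moduli at $\zeta$ changes this mean negligibly. After truncation, changing $X_i$ alters the trace by at most $C\zeta^2\|B\|\,\|M'_i\|$. The bounded differences inequality and (2) give the last bound, and the claim follows.

By Markov's inequality, $\mathbb P_s(\mathcal G^c)\le e^{-c\zeta/2}$ for all $s$ outside a rare set.

*Conclusion.* On $\mathcal G\cap\{\|J^TX\|\le\zeta\}$, both $\|z\|$ and $\|v\|_\infty$ are at most $5\zeta^3n^{-1/6}$. Together with (13), this gives
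$$\Xi=-(1-\mu^4)\operatorname{tr}M_tB+O(\zeta^6n^{-1/6}).$$
Everywhere we have $G^{-1}\preceq I+J_1^TJ_1$, so $|\Xi|\le e^{CK}(1+\|X\|)^2$. By (12) and Hölder's inequality, the event $\mathcal G^c$ contributes at most $\exp(K^C-c\zeta/K)$ to $\mathbb E_s[\psi_t(|\Xi|+K^2)]$. The same bound holds for the event $\|J^TX\|>\zeta$, on which $\psi_t\le e^{-\zeta^2/2}\tilde\psi_t$.

Substituting in (10) and using (11), we obtain
$$\mathcal Z'(t)=\Big(\mu^2Q_B(s)+\frac{\mu^4}2\operatorname{tr}M_tB+o(1)\Big)\mathcal Z(t)+O\big(e^{-\sqrt\zeta}\big).$$
The coefficient of $\mathcal Z(t)$ is $O(K^2)$, and $\int_0^1\operatorname{tr}M_tB\,dt=\operatorname{tr}B(M+B)-|B|^2$. Integration proves the lemma. ■

A suitable choice of $B$ leaves only a few possibilities for the unperturbed function.

**LEMMA 7.** There is a family $\mathcal F$ of $e^{o(n^2)}$ functions $h$ on $\{\pm1\}^n$, each satisfying $\mathbb E_ue^h=1$, with the following property. For every correlation matrix $\Gamma$ satisfying (8), there are $h\in\mathcal F$ and $B\in\mathcal H$ such that
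$$\|B\|\le n^{-1/4},\qquad\|B\|_F\le K,\qquad F_{(\Gamma^{-1}+B)^{-1}}=h+o(1),$$
and, outside a rare set,
$$e^{F_\Gamma}\le\exp\Big(h+\mu^2Q_B-\frac{\mu^4}2|B|^2+o(1)\Big)+o(1). \tag{14}$$

*Proof.* Put $A=\Gamma^{-1}$. Obtain $I+M$ from $A$ by replacing every eigenvalue above 2 by 2, and write the remainder as $JJ^T$. Then $\|M\|_F\le2\|\Gamma-I\|_F$, the remainder has rank at most $4\|\Gamma-I\|_F^2$, and $\|J\|^2\le e^L$. So (9) holds.

Starting from the empty set, add to $R$ an index with $\|V_i\|^2>n^{-1/4}$ for as long as one exists. Each step multiplies $\det(I+J_1^TJ_1)$ by $1-\|V_i\|^2$. This determinant stays between 1 and $(1+e^L)^k$, so we reach an adequate set with $|R|\le\sqrt n$.

Consider the convex set of matrices in $\mathcal H$ that vanish on the rows and columns in $R$ and have operator norm at most $n^{-1/4}$. Let $B$ be its nearest point to $-M$ in the Frobenius norm. The set contains zero, so $\|B\|_F\le K$ and $\operatorname{tr}B(M+B)\le0$. Lemma 6 gives (14).

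The optimality condition for $B$ is $M+B=M_1+M_2$. Here $M_2$ is supported on the diagonal and on the rows and columns in $R$, and $-M_1$ is an outer normal at $B$ to the operator norm ball. Thus
$$n^{-1/4}\|M_1\|_*=-\operatorname{tr}M_1B=-\operatorname{tr}(M+B)B\le2K^2.$$
The first equality forces the range of $M_1$ into the eigenspaces of $B$ for $\pm n^{-1/4}$. Hence $M_1$ has rank at most $K^2\sqrt n$.

It follows that $A+B\succeq I/(2K)$ is the sum of a diagonal matrix and a symmetric matrix of rank at most $n^{0.6}$, both of norm at most $e^{2L}$. The set of all such matrices contains an $n^{-3}$-net of size $\exp O(n^{1.6}L)$. Let $\mathcal F$ consist of the functions $F_{A_0^{-1}}$ with $A_0$ in this net, and apply (3). ■

## 5. AN AUXILIARY PERCEPTRON

Put
$$\mathcal B=\{B\in\mathcal H\mid |B|\le1,\ \|B\|\le n^{-1/5}\}.$$
We compare $Q_B(s)$, for uniform $s$, with $\langle\mathbf g,B\rangle$, where $\mathbf g$ is an independent standard Gaussian element of $\mathcal H$.

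We need a central limit theorem of the kind proved by de Jong (1987) and by Nourdin and Rosiński (2014). Suppose that $|B_0|$ and $|B|$ are bounded, $\|B\|\to0$, and $\langle B_0,B\rangle\to0$. Put $B_t=B_0+tB$ and $\chi(t)=\mathbb E_ue^{iQ_{B_t}}$. Write $Q_B=\frac12\sum_js_j(Bs)_j$, and average over $s_j$ in the $j$-th term. Since $|\sin a-a\cos a|\le a^2$,
$$\chi'(t)=-\tfrac12\mathbb E_u\big[s^TBB_ts\;e^{iQ_{B_t}}\big]+O\Big(\sum_j\mathbb E_u|(Bs)_j|\,(B_ts)_j^2\Big)=-t|B|^2\chi(t)+o(1).$$
The last step uses Khintchine's inequality and $\|BB_t\|_F\to0$. Thus $\chi(1)=e^{-|B|^2/2}\chi(0)+o(1)$.

We apply this to linear combinations. If $j$ is fixed, $|B_0|\le1$, and $B_1,\dots,B_j\in\mathcal B$ satisfy $\langle B_0,B_a\rangle\to0$, then
$$(Q_{B_0},Q_{B_1},\dots,Q_{B_j})\quad\text{and}\quad(Q_{B_0},\langle\mathbf g,B_1\rangle,\dots,\langle\mathbf g,B_j\rangle) \tag{15}$$
have the same limit law along every subsequence on which either converges.

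Let $\mathcal B'\subset\mathcal B$ be a convex body, and let $\Psi$ be a deterministic function on it with Lipschitz constant $O(1)$. A *loss* is a random function $\ell\ge0$ on $\mathcal B'$ with $\sup_B\mathbb E\ell(B)^2=O(1)$. For independent copies $\ell_1,\dots,\ell_m$, put
$$\mathcal V(\ell)=\inf_{B\in\mathcal B'}\Big\{\frac1m\sum_\nu\ell_\nu(B)+\Psi(B)\Big\}.$$
We say that two losses *match* if, for every fixed $j$ and $\beta>0$, their values of $\mathbb E\exp(-\beta\sum_{a\le j}\ell(B_a))$ differ by $o(1)$, uniformly in $B_1,\dots,B_j\in\mathcal B'$. Part (a) below is a variant of the argument of Montanari and Saeed (2022).

**LEMMA 8.** (a) If $\ell$ and $\ell'$ match and $\ell'$ is convex, then $\mathbb E\mathcal V(\ell)\le\mathbb E\mathcal V(\ell')+o(1)$.

(b) If $\ell$ is a continuous loss and $0<\epsilon\le1$, then $\mathbb P(\mathcal V(\ell)\le\mathbb E\mathcal V(\ell)-\epsilon)\le e^{-c\epsilon^2m}$.

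*Proof.* Let $\pi$ be the uniform probability measure on $\mathcal B'$, and define
$$\Phi_\beta(\ell)=-\frac1{\beta m}\,\mathbb E\ln\int\exp\Big(-\beta\sum_\nu\ell_\nu-\beta m\Psi\Big)d\pi.$$
Replace the copies of $\ell$ by copies of $\ell'$, one at a time. Each step compares $\mathbb E\ln\int e^{-\beta\ell}d\pi'$ with $\mathbb E\ln\int e^{-\beta\ell'}d\pi'$, where $\pi'$ is a probability measure independent of the two losses being exchanged.

By Jensen's inequality, $0\le-\ln\int e^{-\beta\ell}d\pi'\le\beta\int\ell\,d\pi'$, which is bounded in $L^2$. The same holds for $\ell'$. At an arbitrarily small cost we may therefore truncate the logarithm, and then replace it by a polynomial on $[0,1]$. For polynomials, matching makes the difference $o(1)$. Hence $\Phi_\beta(\ell)=\Phi_\beta(\ell')+o(1)$ for fixed $\beta$.

Clearly $\mathbb E\mathcal V(\ell)\le\Phi_\beta(\ell)$. For $\ell'$, let $B^*$ be a minimizer and restrict the integral to $(1-\delta)B^*+\delta\mathcal B'$, which has $\pi$-measure $\delta^N$. Convexity and Jensen's inequality give
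$$\Phi_\beta(\ell')\le\mathbb E\mathcal V(\ell')+C\delta+\frac N{\beta m}\ln\frac1\delta.$$
Choosing $\delta$ small and then $\beta$ large proves (a).

For (b), adding the $\nu$-th loss increases the unnormalized minimum by an amount between 0 and $\ell_\nu(B^{(\nu)})$, where $B^{(\nu)}$ is a minimizer without that loss. The martingale differences of $m\mathcal V(\ell)$ are therefore at least $-C$ and have conditional variances at most $C$. The one-sided Bernstein inequality proves (b). ■

Two facts about Gaussian inputs $\mathbf g_1,\dots,\mathbf g_m$ will be used. The first is Gardner's theorem (Shcherbina & Tirozzi, 2003; Stojnic, 2013, Lemma 4). If $0<\kappa<\kappa(\alpha)$, then w.h.p.
$$\text{some $B\in\mathcal H$ with $|B|\le1$ has $\langle\mathbf g_\nu,B\rangle\ge\kappa$ for all $\nu$.} \tag{16}$$

The second is a case of Gordon's min-max inequality (Gordon, 1988; Thrampoulidis et al., 2015). For $y\in\mathbb R^m$, and independent standard Gaussian vectors $g'\in\mathbb R^m$ and $g''\in\mathbb R^N$,
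$$\mathbb P\Big(\min_{|B|=r}\big\|\big((y_\nu-\langle\mathbf g_\nu,B\rangle)_+\big)_\nu\big\|<t\Big)\le2\,\mathbb P\big(\|(y+rg')_+\|-r\|g''\|\le t\big).$$
Suppose that the $y_\nu$ are independent copies of a variable with bounded fourth moment, independent of the $\mathbf g_\nu$. The matrix with rows $\mathbf g_\nu$ has norm $O(\sqrt m)$ w.h.p. So the law of large numbers and a finite grid in $r$ give, w.h.p. and for all $|B|\le1$,
$$\Big(\frac1m\sum_\nu(y_\nu-\langle\mathbf g_\nu,B\rangle)_+^2\Big)^{1/2}\ge\big(\mathbb E(y_1+|B|g)_+^2\big)^{1/2}-\frac{|B|}{\sqrt\alpha}-o(1). \tag{17}$$

The next lemma shows that adding a function from a small family cannot improve the margin.

**LEMMA 9.** Fix $\kappa>\kappa(\alpha)$. Let $\mathcal F'$ be a deterministic family of $e^{o(n^2)}$ functions on $\{\pm1\}^n$, each with $h\ge-C$ and $\mathbb E_uh\le0$. W.h.p. there are no $h\in\mathcal F'$ and $B\in\mathcal B$ such that
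$$h(s^\nu)+Q_B(s^\nu)\ge\kappa$$
for all but $m/\sqrt{\ln n}$ indices $\nu$.

*Proof.* Since $\kappa>\kappa(\alpha)$, the function $r\mapsto(\mathbb E(\kappa+rg)_+^2)^{1/2}-r/\sqrt\alpha$ is positive on $[0,1]$. Define
$$U(y)=\min_{B\in\mathcal B}\sum_\nu\big(y_\nu-Q_B(s^\nu)\big)_+^2,\qquad y\in\mathbb R^m.$$
By (15), Lemma 8(a) and (17), we have $\mathbb EU(\kappa\mathbf 1)\ge cm$.

The function $U$ is the squared distance to the convex set $\{(Q_B(s^\nu))_\nu\mid B\in\mathcal B\}-\mathbb R_+^m$. It is convex and differentiable, and its gradient $a$ at $\kappa\mathbf 1$ is nonnegative. Multiplying all patterns coordinatewise by one sign vector preserves their joint law. It also preserves this convex set, and hence $a$. Averaging over that sign vector gives
$$\mathbb E[a_\nu h(s^\nu)]=\mathbb Ea_\nu\cdot\mathbb E_uh\le0.$$
By convexity,
$$\mathbb EU\big((\kappa-h(s^\nu))_\nu\big)\ge\mathbb EU(\kappa\mathbf 1)-\sum_\nu\mathbb E[a_\nu h(s^\nu)]\ge cm.$$

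By Lemma 8(b), this value of $U$ vanishes with probability at most $e^{-c'm}$. The same argument applies to any fixed set of $m-\lfloor m/\sqrt{\ln n}\rfloor$ patterns. There are only $e^{o(n^2)}$ choices of that set and of $h$. ■

**LEMMA 10.** If $\alpha>2$, then w.h.p. $\min_\nu Q_B(s^\nu)\le-c|B|$ for every $B\in\mathcal H$.

*Proof.* Let $\bar B\in\mathcal H$ with $|\bar B|=1$. For $\vartheta>0$, split it spectrally as $S+S'$, where $S$ carries the eigenvalues of modulus above $\vartheta$. Let $B_0$ and $B$ be the off-diagonal parts of $S$ and $S'$. Then
$$|B_0|\le1,\qquad|B|\le1,\qquad\|B\|\le2\vartheta,\qquad2|\langle B_0,B\rangle|=\Big|\sum_iS_{ii}S'_{ii}\Big|\le\vartheta\|S\|_*.$$
The sum of $\vartheta\|S\|_*$ over dyadic $\vartheta$ is at most $2\|\bar B\|_F^2=4$. So some $\vartheta\in[n^{-1/3},n^{-1/4}]$ gives $|\langle B_0,B\rangle|\le C/\ln n$, and then $|B_0|^2+|B|^2=1+o(1)$. As $S$ has rank at most $2n^{2/3}$, the matrix $B_0$ is within $n^{-2}$ of a fixed subset of the unit ball of $\mathcal H$ with $e^{o(n^2)}$ elements. Rounding $B_0$ to this net changes $Q_{B_0}$ by at most $1/n$.

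Fix $B_0$ in the net, and let $\mathcal B'=\{B\in\mathcal B\mid|\langle B_0,B\rangle|\le1/\sqrt{\ln n}\}$. Put $y=-Q_{B_0}(s)$. Hypercontractivity gives $\mathbb Ey_+=\frac12\mathbb E|y|\ge c|B_0|$. By Jensen's inequality,
$$\big(\mathbb E(y+rg)_+^2\big)^{1/2}\ge\max\big(r/\sqrt2,\ c|B_0|\big).$$
Since $\alpha>2$, the right side of (17) is at least $c_1(|B|+|B_0|)-o(1)$ for some $c_1\in(0,1)$.

Apply (15) and both parts of Lemma 8, with the loss $(-Q_{B_0+B})_+^2$ and with $\Psi(B)=-c_1^2(|B|^2+|B_0|^2)$. Except with probability $e^{-cm}$,
$$\frac1m\sum_\nu\big(-Q_{B_0+B}(s^\nu)\big)_+^2\ge c_1^2\Big(|B|^2+|B_0|^2-\frac12\Big)\qquad\text{for all }B\in\mathcal B'.$$
A union bound over the net proves the lemma. ■

## 6. LIMITS OF LEARNING

*Proof of the upper bound in Theorem 1.* Assign to each $\Sigma\in\mathcal N$ a rare set. In the first alternative of Lemma 5 it is $\{F_\Sigma\ge-1/2\}$. In the second, it is the union of the exceptional sets of Lemmas 5 and 7. We work on the events of Lemma 3 and (7).

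Let $W\in\mathcal W$ satisfy
$$\gamma:=\min_\nu F_{WW^T}(s^\nu)\ge0.$$
By averaging, some $j\le\ln^2n$ satisfies the conclusion of Lemma 4 for all but $O(m/\ln n)$ patterns. Round $W$ to $\mathcal W_0$. By (3), we obtain $\Sigma\in\mathcal N$ with $F_\Sigma(s^\nu)\ge\gamma-o(1)$ for these patterns.

By (7), the second alternative of Lemma 5 must hold. Take $\Gamma$ from that lemma, and $h,B$ from Lemma 7. With $t=\mu^2|B|$, we get
$$h(s^\nu)+\mu^2Q_B(s^\nu)\ge\gamma+\tfrac12t^2-o(1) \tag{18}$$
for all but $O(m/\ln n)$ patterns.

Put $d=\frac12\mathbb E_u|e^h-1|$. Fix $\epsilon\in(0,1)$, and let $h_\epsilon=\max(h,2\ln(\epsilon/4))$. The usual comparison of Hellinger and total variation distances gives $\mathbb E_ue^{h/2}\le1-d^2/2$. Therefore
$$\mathbb E_uh_\epsilon\le2\big(\mathbb E_ue^{h_\epsilon/2}-1\big)\le-d^2+\epsilon/2.$$

Let $\bar t$ be the smallest multiple of $\epsilon$ above $t$. The function $\tilde h=(h_\epsilon+d^2-\epsilon/2)/\bar t$ has nonpositive mean and is bounded below by a constant depending on $\epsilon$. It belongs to a deterministic family of size $e^{o(n^2)}$. Moreover, $\tilde B=\mu^2B/\bar t$ lies in $\mathcal B$. For the patterns in (18),
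$$\tilde h(s^\nu)+Q_{\tilde B}(s^\nu)\ge\frac{\gamma+t^2/2+d^2-\epsilon}{\bar t}.$$
Lemma 9 with $\kappa=\kappa(\alpha)+\epsilon$ shows that, w.h.p. and for all such $W$,
$$\gamma+\tfrac12t^2+d^2\le(\kappa(\alpha)+\epsilon)(t+\epsilon)+\epsilon. \tag{19}$$
Maximizing over $t$ gives $\gamma\le\kappa(\alpha)^2/2+O(\epsilon)$. ■

*Proof of Theorem 2.* After discarding patterns, we may assume $m/N\to\alpha\in(2,\infty)$. Let $W\in\mathcal W$ have $\gamma\ge0$, and keep the notation above. Now $\kappa(\alpha)=0$. Letting $\epsilon$ tend to zero slowly in (19), we obtain $t=o(1)$ and $d=o(1)$, w.h.p. and uniformly in $W$.

Put $\Sigma_0=(\Gamma^{-1}+B)^{-1}$. Since $F_{\Sigma_0}=h+o(1)$, the total variation distance between $p_{\Sigma_0}$ and $u$ is $o(1)$. By Lemma 2(b), the correlation matrix of $\Sigma_0$ is within $o(1)$ of $I$ in the Frobenius norm.

We have $\Gamma-\Sigma_0=\Gamma B\Sigma_0$, whose operator norm is at most $2K^2n^{-1/4}$. So the diagonal entries of $\Sigma_0$ are $1+o(1)$, and both $\|\Sigma_0\|$ and $\|\Gamma\|$ are at most 2. The same identity now gives $\|\Gamma-\Sigma_0\|_F\le4\|B\|_F=o(1)$. Comparing off-diagonal entries, we find $\|\Gamma-I\|_F=o(1)$.

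By the last assertion of Lemma 5, $WW^T=I+\bar B$ with $\bar B\in\mathcal H$ and $|\bar B|=o(1)$. Then (5) and Lemma 10 give
$$0\le\gamma\le-c|\bar B|+|\bar B|^2.$$
This forces $\bar B=0$. So the rows of $W$ are orthogonal, and every solid angle equals $2^{-n}$. ■

## 7. CONSTRUCTION OF NEARLY OPTIMAL NETWORKS

For $\alpha\ge2$, the identity matrix gives the lower bound in Theorem 1. For $\alpha<2$, we first construct a network that nearly attains the required gain in mean square.

**LEMMA 11.** Let $0<\kappa<\kappa(\alpha)$. W.h.p. there is a matrix $W$ such that $\operatorname{sgn}(Ws^\nu)=s^\nu$ for all $\nu$, and
$$\sum_\nu\big(\kappa^2/2-F_{WW^T}(s^\nu)\big)_+^2=o(n^2).$$

*Proof.* For $B\in\mathcal B$, put $W(B)=(I-\kappa B/\mu^2)^{-1/2}$, and define
$$\ell(B)=\big(\kappa^2/2-F_{W(B)^2}(s)\big)_+^2+n^3\,\mathbf 1\{\operatorname{sgn}(W(B)s)\ne s\},$$
$$\ell'(B)=\big(\kappa^2/2+\kappa^2|B|^2/2-\kappa\langle\mathbf g,B\rangle\big)_+^2.$$
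The rows of $W(B)-I$ have norm $O(n^{-1/5})$. By Hoeffding's inequality, the indicator equals one with probability at most $2n\exp(-cn^{2/5})$. Together with (5) and (2), this shows that $\ell$ is a loss.

Apply Lemma 6 with $J=0$, $M=-\kappa B/\mu^2$ and the perturbation $\kappa B/\mu^2$. It gives
$$F_{W(B)^2}=\kappa Q_B-\kappa^2|B|^2/2+o(1)$$
in probability, uniformly in $B\in\mathcal B$. By (15), $\ell$ and $\ell'$ match. The loss $\ell'$ is convex.

By rotation invariance, the shortest solution of (16) has a uniformly distributed direction. Its operator norm is therefore $O(n^{-1/2})$ w.h.p. It then belongs to $\mathcal B$ and makes every $\ell'_\nu$ vanish. Taking $B=0$ shows that always $\mathcal V(\ell')\le\kappa^4/4$, so $\mathbb E\mathcal V(\ell')\to0$.

By Lemma 8(a), $\mathbb E\mathcal V(\ell)\to0$. Thus w.h.p. some $B$ has $\sum_\nu\ell_\nu(B)=o(n^2)$. For this $B$, all the indicators vanish. ■

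The remaining deficits are removed by successively smaller blocks of fresh units. Kim and Roche (1998) used such a scheme for the binary perceptron.

**LEMMA 12.** Fix $\delta\in(0,1)$, and let $v\in\mathbb R_+^m$ be deterministic with $\|v\|^2=o(n^2)$. For $m$ independent uniform sign vectors $s^\nu$ of length $\lfloor\delta n\rfloor$, w.h.p. there is a matrix $W$ such that, for all $\nu$,
$$\operatorname{sgn}(Ws^\nu)=s^\nu,\qquad F_{WW^T}(s^\nu)\ge v_\nu-2\delta.$$

*Proof.* Put $q_j=\lfloor\delta n2^{-j}\rfloor$, $N_j=\binom{q_j}2$ and $j_*=\lfloor\frac12\log_2n\rfloor$. Choose disjoint blocks of $q_1,\dots,q_{j_*}$ units, and use the identity on the remaining units. Start with $v^1=v$. Given $v^j$, which depends only on earlier blocks, put $\sigma_j^2=\|v^j\|^2/N_j$. On block $j$, define the weighted Hebbian matrix with zero diagonal and entries
$$B_{ik}=\frac1{N_j}\sum_\nu v_\nu^j\,s_i^\nu s_k^\nu,\qquad i\ne k.$$

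Given $(s_i^\nu)_\nu$, the entries of row $i$ are independent and subgaussian, with variance proxy $\sigma_j^2/N_j$. So, except with probability $q_je^{-q_j}$, all rows have norm at most $C\sigma_j/\sqrt{q_j}$. In that case $|B|\le C\sigma_j$.

If $\sigma_j$ is small, we use the matrix $W^{(j)}=(I-B/\mu^2)^{-1/2}$ on this block. The difference $W^{(j)}-I$ is $B$ times a matrix of bounded norm, so its rows have norm at most $C\sigma_j/\sqrt{q_j}$. Hence $W^{(j)}$ preserves the sign of every sign vector. By (5), the block contributes at least $Q_B(s^\nu)-C\sigma_j^2$ to $F_{WW^T}(s^\nu)$.

Write $Q_B(s^\nu)=v_\nu^j+\xi_\nu$. The cross-talk $\xi_\nu$ is a polynomial of degree four in the signs, with $\mathbb E\xi_\nu^2\le\sigma_j^2$. By hypercontractivity, $\mathbb E\xi_\nu^4\le C\sigma_j^4$. Put $v_\nu^{j+1}=(|\xi_\nu|-\delta2^{-j})_+$. The contribution of the block is then at least
$$v_\nu^j-v_\nu^{j+1}-\delta2^{-j}-C\sigma_j^2. \tag{20}$$

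Since $(v_\nu^{j+1})^2\le4^j\delta^{-2}\xi_\nu^4$ and $m/N_{j+1}\le C_\delta4^j$, we have
$$\mathbb E[\sigma_{j+1}^2\mid v^j]\le C_\delta16^j\sigma_j^4.$$
Let $\epsilon=64\sigma_1^2=o(1)$. If $\sigma_j^2\le\epsilon64^{-j}$, then Markov's inequality gives $\sigma_{j+1}^2\le\epsilon64^{-j-1}$ except with probability $64C_\delta\epsilon4^{-j}$. So w.h.p. all these bounds hold, together with the bounds on the rows.

In particular, $\sum_j\sigma_j^2=o(1)$ and $\|v^{j_*+1}\|^2\le n^264^{-j_*-1}\le1/n$. Summing (20) over the blocks proves the lemma. ■

*Proof of the lower bound in Theorem 1.* Let $0<\kappa<\kappa(\alpha)$, and choose $\delta$ so small that $\kappa<\kappa(\alpha/(1-\delta)^2)$. Apply Lemma 11 to the first $n-\lfloor\delta n\rfloor$ units, and let $v_\nu=(\kappa^2/2-F_{WW^T}(s^\nu))_+$ be the resulting deficits. The remaining coordinates of the patterns are independent of $v$, so Lemma 12 applies to them.

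The block diagonal matrix formed from the two networks stores every pattern. By additivity, w.h.p.
$$\ln(2^n\Omega)\ge\kappa^2/2-2\delta.$$
Letting $\delta\to0$ and $\kappa\to\kappa(\alpha)$ completes the proof. ■

## 8. CONCLUDING REMARKS

We determined the optimal smallest solid angle of Niijima's cones for uniformly random patterns at loads of order $n^2$. At $m\sim n^2/4$, for example, the best common enlargement over the identity is a factor of about 1.7. The factor falls to one at $m\sim n^2$. From $(1+\epsilon)n^2$ patterns on, w.h.p. any storing network with a nonzero cosine between two weight vectors has made some cone smaller than $2^{-n}$.

The results confirm that cosines between weight vectors are the relevant variables, and they identify the right combination of them. By Lemma 6, a perturbation of the identity with small operator norm gives a typical pattern the logarithmic gain $\mu^2Q_B(s)-\mu^4|B|^2/2$. In this expression each pair of units enters with the sign $s_is_j$ of the pattern. There are $\binom n2$ pairs, and twice this number is asymptotically the capacity.

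The solid angle describes the cone-like domains as subsets of the real input space. Our theorems say nothing about the correction of bit errors or about the extended domains obtained by feedback. The error terms are asymptotic, and Lemma 11 proves existence without giving an efficient algorithm. The width of the transition at $m=n^2$ and the capacity for biased patterns remain to be determined.
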